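# Controlling the Gradient Error in Sparse Markov Random Field Learning Is NP-Hard, Even When the Estimator Has No Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic proximal gradient (SPG) fits an $l_1$-regularized Markov random field (MRF) using gradients estimated by Gibbs sampling. The TAY strategy of Geng et al. [2018] lengthens the Gibbs chains until a verifiable bound on the gradient error falls below half the norm of the generalized gradient. We ask whether such control can be maintained when inference is easy at both the initial point and the estimator. It cannot, even when both are product distributions. On every large dataset with small pair frequencies and small penalty, TAY reaches an iterate at which no chain length meets its criterion. On pairwise independent data, the Gibbs sampler can need exponentially many sweeps to keep the relative error small. Our main result applies to every inference method: for any fixed relative error below one, producing the iterates is NP-hard on data whose estimator has no edges. In contrast, SPG with one sweep per iteration and no error control finds these estimators in polynomial time.

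## 1 INTRODUCTION

The gradient of the log-likelihood of a discrete MRF is an expectation under the current model, and it is usually approximated by sampling. SPG [Honorio, 2012, Atchadé et al., 2017] inserts this approximation into the inexact proximal gradient method [Schmidt et al., 2011]. Geng et al. [2018] observe that the objective decreases whenever the error is less than half the generalized gradient. Their *tighten asymptotically* (TAY) strategy enforces this condition with a computable Dobrushin bound, building on Mitliagkas and Mackey [2017].

TAY must certify every iterate, and its convergence analysis takes for granted that this can be done. Trouble is expected when the estimator has strong interactions. We ask about the opposite case. *If inference is easy at the first iterate and at the estimator, can the gradient error be controlled in between?*

To our knowledge, earlier work does not address this question. Domke [2015] obtains a polynomial-time guarantee by projecting every iterate onto a convex fast-mixing set. Bresler et al. [2014] and Montanari [2015] prove that recovering parameters from moments is hard, by reductions from inference in hard models. These results say nothing about an estimator that has a closed form. Bachtis et al. [2024] find phase transitions during the training of restricted Boltzmann machines, on data that are themselves multimodal. It is also known that the weights of a Boltzmann machine tend to imitate its biases, which motivates centering [Cho et al., 2011, Montavon and Müller, 2012].

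We show that this imitation creates a computational barrier. Every run with controlled error first solves a different, dense estimation problem (Section 3). That problem defeats the certificate, the Gibbs sampler and, unless NP = RP, every efficient inference method (Sections 4 and 5). The last statement resembles the theorem of Disser and Skutella [2019] that the simplex method solves NP-hard problems during its execution. Here the hardness survives a constant relative error in every step. Section 6 shows that dropping the control removes the barrier on these data, and that centering does not remove it in general. Complete proofs are in the Supplements.

## 2 BACKGROUND

### 2.1 $l_1$-Regularized Binary Pairwise MRFs

For $x\in\{0,1\}^p$, let $\psi(x)$ have the $m=p(p+1)/2$ components $\psi_{ii}=x_i$ and $\psi_{ij}=x_ix_j$, $i<j$. The model is $P_\theta(x)=\exp(\theta^\top\psi(x)-A(\theta))$. We call $\theta_{ii}$ a *field* and $\theta_{ij}=\theta_{ji}$ a *coupling*, and write $\operatorname{sig}(t)=1/(1+e^{-t})$. Let $\hat\mu$ be the average of $\psi$ over the dataset, and fix a rational $\lambda\in(0,1/2)$. The estimator is

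$$\hat\theta=\arg\min_{\theta\in\Theta}g(\theta),\qquad g=f+\lambda\|\cdot\|_1,\qquad f(\theta)=A(\theta)-\theta^\top\hat\mu .$$

We take $\Theta=[-p,p]^m$; the box matters only in Theorem 4. Note that $g\ge0$ and $g(0)=p\ln2$. Since $\operatorname{Var}(v^\top\psi)\le\|v\|_1^2/4$, the gradient $\nabla f=\mathbb E_\theta\psi-\hat\mu$ is Lipschitz with constant $L=m/4$.

**Definition 1.** Let $\bar\mu_i$ be the point of $[\hat\mu_{ii}-\lambda,\hat\mu_{ii}+\lambda]$ closest to $1/2$. A dataset is *edgeless* if $|\hat\mu_{ij}-\bar\mu_i\bar\mu_j|\le0.99\lambda$ for all $i<j$.

By the optimality conditions, the estimator of an edgeless dataset has zero couplings and $\operatorname{sig}(\hat\theta_{ii})=\bar\mu_i$. One Gibbs sweep samples from it exactly.

### 2.2 SPG and TAY

With step length $\alpha$ and gradient error $\delta^{(k)}$, the iterates and generalized gradients of SPG are

$$\theta^{(k+1)}=\mathcal S_{\alpha\lambda}\big(\theta^{(k)}-\alpha(\nabla f(\theta^{(k)})+\delta^{(k)})\big),\qquad G^{(k)}=\frac{\theta^{(k)}-\theta^{(k+1)}}{\alpha}. \tag{1}$$

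Here $\mathcal S_{\alpha\lambda}$ is soft-thresholding followed by clipping to $\Theta$. The Gibbs oracle averages $\psi$ over $q$ independent chains. Each chain starts at $x=0$ and makes $\tau\ge1$ sweeps in the order $1,\dots,p$.

The Dobrushin influence of $j$ on $i$ is the largest change in $P_\theta(X_i=1\mid x_{-i})$ caused by flipping $x_j$. Let $\mathbf U$ be any entrywise upper bound on these influences. Let $\mathbf B_i$ be the identity with row $i$ replaced by row $i$ of $\mathbf U$, let $\mathbf B=\mathbf B_p\cdots\mathbf B_1$, and let $\mathscr G$ denote the sum of all entries. Theorem 3 of Geng et al. [2018] bounds the norm of the oracle's bias by $2\sqrt m\,\mathscr G(\mathbf B^\tau)$. TAY increases $\tau$ until

$$2\sqrt m\,\mathscr G(\mathbf B^\tau)<\tfrac12\|G^{(k)}\|_2. \tag{2}$$

## 3 MOTIVATION

### 3.1 Setup and Assumptions

We first separate the goal of TAY from the method used to reach it.

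**Definition 2.** A run of (1) from $\theta^{(0)}=0$ is *$\sigma$-controlled* if $\|\delta^{(k)}\|_2\le\sigma\|G^{(k)}\|_2+\sqrt p$ in every iteration.

The errors may otherwise be arbitrary. The term $\sqrt p$ allows for Monte Carlo noise. By Hoeffding's inequality, $q\ge p\ln^2p$ exact samples per iteration give a $0$-controlled run of polynomial length with high probability. TAY is $\frac12$-controlled as long as its Monte Carlo errors have norm at most $\sqrt p$, and in particular when $q=\infty$.

Throughout, $\alpha=\alpha_0/L$, where $\alpha_0\in(0,1]$ and $\sigma\in[0,1)$ are constants with

$$\kappa:=\tfrac12\big(1-\sigma-\alpha_0/2\big)>0 .$$

Every $\sigma<1$ is allowed for some $\alpha_0$, and $\sigma=1/2$ is allowed for every $\alpha_0<1$. Implicit constants may depend on $\lambda,\sigma,\alpha_0$, and $p$ is large in terms of them.

### 3.2 The Early Iterations

Write $t_k=\alpha pk$ and $\Gamma_k=\|G^{(k)}\|_2+\sqrt p$. One unit of the time $t$ is $\Theta(p)$ iterations.

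**Lemma 1.** Consider a $\sigma$-controlled run with $t_K\le\sqrt p$.

(a) $\sum_{k<K}\alpha\Gamma_k^2\le p/\kappa$, and $\|\theta^{(K)}\|_2\le\sum_{k<K}\alpha\Gamma_k\le\sqrt{t_K/\kappa}$.

(b) Let $R\ge1$, $\epsilon\in(0,1)$ and $t_K\ge T(R,\epsilon):=9\kappa^{-1}R^2\epsilon^{-2-24/\kappa}$. Then every $\theta'\in\Theta$ with $\|\theta'\|_2\le R$ satisfies

$$g(\theta^{(K)})\le g(\theta')+\epsilon p+2t_K/\kappa .$$

Moving all $p$ marginals by a constant requires fields of norm $\Omega(\sqrt p)$. Dense couplings of size $O(1/p)$ can have the same effect with norm $O(1)$. By Lemma 1, the run becomes competitive with every such dense model while its fields are still negligible. A controlled run therefore cannot avoid solving the dense problem.

## 4 MAIN RESULTS

### 4.1 Failure of the Certificate

**Theorem 1.** Suppose $\hat\mu_{ij}+\lambda\le1/16$ for all $i<j$. Within $O(p)$ iterations, every $\sigma$-controlled run reaches an iterate at which $\mathscr G(\mathbf B^\tau)\ge1$ for all $\tau$. At that iterate no $\tau$ satisfies (2).

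Hence TAY never leaves its inner loop, provided that its Monte Carlo errors are at most $\sqrt p$. For $\lambda=0.025$, a value used by Geng et al. [2018], the theorem covers independent coins of mean at most $0.19$. Such data are edgeless.

### 4.2 Failure of the Sampler

A sharper certificate would not solve the problem, because the Gibbs chain itself can be trapped.

**Theorem 2.** Let $\lambda<0.01$. There are constants $\sigma_0,c,C>0$ and, for every large even $p$, an edgeless dataset with pairwise independent variables for which the following holds. However $\tau$ and $q$ are chosen in each iteration, the probability that SPG completes $Cp$ iterations of a $\sigma_0$-controlled run using at most $e^{cp}$ sweeps in total is at most $e^{-cp}$.

### 4.3 Failure of Every Efficient Oracle

**Theorem 3.** Let $\lambda<0.01$. From any large connected graph, one can compute in polynomial time an edgeless dataset, an integer $K\le p^2$, a linear function $W$ and a number $w$ such that every $\sigma$-controlled run satisfies

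$$W(\theta^{(K)})<w\iff\text{the graph is 3-colorable.}$$

Consequently, unless NP = RP, no randomized polynomial-time algorithm produces, with probability $2/3$, the first $p^2$ iterates of a $\sigma$-controlled run on every edgeless dataset.

The algorithm may use any inference method, may know $\hat\theta$, and need not certify anything.

The range $\sigma<1$ is sharp. On these datasets a $1$-controlled run can jump from $0$ to $\hat\theta$. To see this, take $z\in\partial\|\hat\theta\|_1$ and $b=\nabla f(0)+\lambda z$. The jump has $G=-\hat\theta/\alpha$ and $\delta=G-b$. Convexity gives $G^\top b\ge(g(0)-g(\hat\theta))/\alpha=\Omega(pm)$, while $\|b\|_2^2=O(m)$. So $\|\delta\|_2\le\|G\|_2$.

## 5 PROOF SKETCH OF MAIN RESULTS

Theorem 1 holds because small marginals without fields require a coupling matrix of large spectral radius. For Theorems 2 and 3, we locate the iterate by bounding its objective from both sides.

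### 5.1 Bounding the Objective by Entropy

We write $H(Q)$ for the entropy of a distribution, and $H(y)$ for the entropy of one variable with mean $y$.

**Lemma 2.** (a) For every distribution $Q$ with moments $\mu^Q=\mathbb E_Q\psi$,

$$g(\theta)\ge H(Q)+\sum_{i\le j}\big[(\mu^Q_{ij}-\hat\mu_{ij})\theta_{ij}+\lambda|\theta_{ij}|\big].$$

(b) Partition the variables into $b$ blocks $V_v$, and let $y_v$ be the mean of $x$ on $V_v$. Then

$$A(\theta)\le b\ln(p+1)+\max_x\Big[\theta^\top\psi(x)+\sum_v|V_v|H(y_v)\Big].$$

Both parts are standard. Part (a) restates $\mathrm{KL}(Q\|P_\theta)\ge0$. For (b), there are at most $(p+1)^b$ vectors $y$, and each arises from at most $\exp(\sum_v|V_v|H(y_v))$ configurations.

### 5.2 Encoding a Coloring in a Phase Transition

For use in Section 6.2, let the variables take values in $\{\ell,1\}$ with $\ell\in\{0,-1\}$. Fix $a\in(\ell,1)$ other than the midpoint. For $\xi\in[\ell-a,1-a]^3$, define

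$$\varphi(t)=H(a)+H'(a)t-H(a+t),\qquad e_2(\xi)=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3,$$

$$F_\beta(\xi)=\sum_{i=1}^3\varphi(\xi_i)+\beta e_2(\xi).$$

This is the free energy cost of shifting the means of three mutually repelling blocks from $a$ to $a+\xi_i$. An *exact transversal* of a hypergraph is a vertex set that meets each hyperedge exactly once.

**Lemma 3.** Let $\beta_*=\max\{\beta\ge0:F_\beta\ge0\text{ everywhere}\}$.

(a) $\beta_*\ge1$, and $F_{\beta_*}(\xi^*)=0$ for some $\xi^*$ with $e_2(\xi^*)<0$. Moreover, $\beta_*$ can be computed to accuracy $\epsilon$ in time $\operatorname{poly}(1/\epsilon)$.

(b) There is a constant $\gamma>0$ with the following property. If a connected hypergraph of $M$ triples $I$ has no exact transversal, then $\sum_IF_{\beta_*+\gamma/M}(\xi_I)\ge0$ for every assignment $\xi$ of values to its vertices.

We represent each vertex by a block of variables. Blocks that share a triple receive a tiny negative covariance, which the estimator ignores because it is far below $\lambda$. In the dense problem, however, the penalty's allowance is already used up in fitting the marginals, so this covariance must be reproduced. The average repulsion that does so is about $\beta_*$ for a colorable instance, and at least about $\beta_*+\gamma/M$ otherwise. The function $W$ measures it.

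## 6 STRUCTURE LEARNING WITHOUT ERROR CONTROL

### 6.1 Convergence with One Sweep

**Theorem 4.** For every $\epsilon\in(0,1)$ there are $K,q\le\operatorname{poly}(p/\epsilon)$ such that the following holds on every edgeless dataset. With probability at least $1-\epsilon$, the iterate $\theta^{(K)}$ of SPG with $\tau=1$ has all couplings exactly zero and satisfies $\|\theta^{(K)}-\hat\theta\|_\infty\le\epsilon$.

The theorem applies to the datasets of Theorems 2 and 3, with the same step length and initialization. On the data of Theorem 2, requiring accurate gradients therefore raises the cost of SPG from polynomial to exponential. Successful learning with unmixed chains has been observed empirically by Nijkamp et al. [2020].

### 6.2 Generalizations

One might blame the $\{0,1\}$ coding, or propose to center the variables and fit the fields first. Neither change restores control in general. In the $\{-1,1\}$ coding we use the same $\psi$, take $L=m$, and replace $1/2$ by $0$ in Definition 1.

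**Theorem 5.** Theorem 3 holds in the $\{-1,1\}$ coding. In that coding it also holds for datasets in which every variable has mean zero and the graph of the estimator is a star.

For the second family, centering does nothing, and the best model without edges is already $\theta^{(0)}=0$.

## 7 CONCLUSION

Easy inference at both ends of the optimization does not make the gradient error controllable in between. Control forces SPG through a dense model in which inference can be NP-hard, while an uncontrolled run can reach the same estimator efficiently. The results are asymptotic in $p$ and use steps of order $1/L$, so they do not conflict with the experiments of Geng et al. [2018]. We have not optimized the ranges of $\lambda$, and we do not know whether Theorem 2 holds with $\sigma_0=1/2$.

## References

- Y. Atchadé, G. Fort, and E. Moulines. On perturbed proximal gradient algorithms. *JMLR*, 2017.
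- D. Bachtis, G. Biroli, A. Decelle, and B. Seoane. Cascade of phase transitions in the training of energy-based models. arXiv:2405.14689, 2024.
- G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. *NIPS*, 2014.
- K. Cho, T. Raiko, and A. Ilin. Enhanced gradient and adaptive learning rate for training restricted Boltzmann machines. *ICML*, 2011.
- Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 2019.
- J. Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NIPS*, 2015.
- S. Geng, Z. Kuang, J. Liu, S. Wright, and D. Page. Stochastic learning for sparse discrete Markov random fields with controlled gradient approximation error. *UAI*, 2018. arXiv:2005.06083.
- J. Honorio. Convergence rates of biased stochastic optimization for learning sparse Ising models. *ICML*, 2012.
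- Y. Kwon, Q. Qin, G. Wang, and Y. Wei. A phase transition in sampling from restricted Boltzmann machines. arXiv:2410.08423, 2024.
- I. Mitliagkas and L. Mackey. Improving Gibbs sampler scan quality with DoGS. *ICML*, 2017.
- A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 2015.
- G. Montavon and K.-R. Müller. Deep Boltzmann machines and the centering trick. In *Neural Networks: Tricks of the Trade*, 2012.
- E. Nijkamp, M. Hill, T. Han, S.-C. Zhu, and Y. N. Wu. On the anatomy of MCMC-based maximum likelihood learning of energy-based models. *AAAI*, 2020.
- M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

# Supplements

## A Proofs

We use the standard *pairwise independent design*. Take a prime $P\in[p,2p]$ and one sample for each $(z,z')\in\mathbb Z_P^2$. In that sample, $x_i=1$ exactly when $(z+iz')\bmod P<l_i$. The variables are pairwise independent, and the thresholds $l_i$ realize any prescribed means to within $O(1/p)$.

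### A.1 Proof of Lemma 1

Let $h$ be $\lambda\|\cdot\|_1$ plus the indicator of $\Theta$. By (1),

$$G^{(k)}-\nabla f(\theta^{(k)})-\delta^{(k)}\in\partial h(\theta^{(k+1)}). \tag{3}$$

As in Theorem 1 of Geng et al. [2018], combine (3) with the smoothness of $f$:

$$\begin{aligned}g(\theta^{(k+1)})-g(\theta^{(k)})&\le\alpha\,\delta^{(k)\top}G^{(k)}-\alpha(1-\alpha_0/2)\|G^{(k)}\|_2^2\\&\le\alpha\big(\sqrt p\,\|G^{(k)}\|_2-2\kappa\|G^{(k)}\|_2^2\big)\le-\kappa\alpha\Gamma_k^2+2\alpha p/\kappa .\end{aligned}\tag{4}$$

Summing gives $\kappa\sum_{k<K}\alpha\Gamma_k^2\le p\ln2+2t_K/\kappa\le p$. The Cauchy–Schwarz inequality completes (a).

For (b), put

$$E_k=g(\theta^{(k)})-g(\theta')-2t_k/\kappa,\qquad D_k=R+\sum_{j<k}\alpha\Gamma_j\ge\|\theta^{(k)}-\theta'\|_2 .$$

By (4), $E_k-E_{k+1}\ge\kappa\alpha\Gamma_k^2$. By (3), $f+h$ has a subgradient at $\theta^{(k+1)}$ of norm at most $(1+\alpha_0)\|G^{(k)}\|_2+\|\delta^{(k)}\|_2\le3\Gamma_k$. Convexity then gives $E_{k+1}\le3\Gamma_kD_{k+1}$.

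Suppose $E_K>\epsilon p$, and let $u_k=\alpha\Gamma_k/D_{k+1}$. By (a), $\alpha\Gamma_k\le\sqrt{\alpha p/\kappa}\le1$, so $u_k\le1/2$. The two inequalities above yield

$$\ln\frac{E_k}{E_{k+1}}\ge\ln\Big(1+\frac{\kappa u_k}3\Big)\ge\frac{\kappa u_k}6\ge\frac\kappa{12}\ln\frac{D_{k+1}}{D_k}.$$

Since $E_0\le p$, it follows that $D_K\le R\epsilon^{-12/\kappa}$. Also $\Gamma_k>\epsilon p/(3D_K)$ for all $k<K$. Part (a) now gives $t_K<9D_K^2/(\kappa\epsilon^2)\le T(R,\epsilon)$, a contradiction. ∎

### A.2 Proof of Theorem 1

Fix $T$ with $4/\sqrt{\kappa T}\le0.0025$, and let $K=\lceil T/(\alpha p)\rceil$. By Lemma 1(a), some $k<K$ has $4\Gamma_k\le0.0025p$, and all iterates up to $K$ have norm $O(1)$. Put $\theta=\theta^{(k)}$, $u=\mathbb E_\theta X$ and $\Sigma=\mathbb E_\theta XX^\top$.

Clipping is inactive, so each coordinate of $G^{(k)}$ is within $\lambda$ of the approximate gradient. Hence $0\le\Sigma_{ij}\le1/16+|G^{(k)}_{ij}|+|\delta^{(k)}_{ij}|$ for $i\ne j$. Since $\Sigma\succeq uu^\top$,

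$$\|u\|_2^2\le\|\Sigma\|_F\le p/16+4\Gamma_k\le0.255^2p .$$

Let $h_i=\theta_{ii}+\sum_{j\ne i}\theta_{ij}X_j$. Then $u_i=\mathbb E\operatorname{sig}(h_i)\ge\mathbb E\operatorname{sig}(-|h_i|)$. The function $\operatorname{sig}(-t)$ is convex for $t\ge0$, and the average of the $u_i$ is at most $0.255$. Jensen's inequality gives

$$\frac1p\sum_i\mathbb E|h_i|\ge\ln\frac{0.745}{0.255}>1.07 .$$

Call $i$ *heavy* if $|\theta_{ij}|>0.1$ for some $j$, including $j=i$. There are $O(1)$ heavy indices. Let $J_{ij}=|\theta_{ij}|$ when $i\ne j$ and neither index is heavy, and let $J_{ij}=0$ otherwise. The $O(p)$ omitted parameters have $l_1$ norm $O(\sqrt p)$. With $\rho$ denoting spectral radius,

$$1.07p\le\mathbf 1^\top\mathbf Ju+O(\sqrt p)\le0.255\,p\,\rho(\mathbf J)+O(\sqrt p),$$

so $\rho(\mathbf J)\ge4.19$. Setting all other variables to zero shows that, for $i\ne j$,

$$U_{ij}\ge|\operatorname{sig}(\theta_{ii}+\theta_{ij})-\operatorname{sig}(\theta_{ii})|\ge\operatorname{sig}'(0.2)J_{ij}\ge0.247J_{ij}.$$

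Since $0.247\cdot4.19>1$, a Perron vector $v\ge0$ of $\mathbf J$ satisfies $\mathbf Uv\ge v$. Then $\mathbf B_iv\ge v$ for all $i$, so $\mathbf B^\tau v\ge v$. The row of the largest coordinate of $v$ shows that $\mathscr G(\mathbf B^\tau)\ge1$. The Gibbs oracle always gives $\|G^{(k)}\|_2\le(1+\lambda)\sqrt m$, so (2) fails. ∎

### A.3 Proof of Theorem 2

The run will be forced near a complete bipartite model with repulsive couplings. Slow mixing of such models is known [Kwon et al., 2024]; we prove the perturbed version that we need.

**The dataset.** Let $(u,v)$, with $u\le v$, maximize $H(y_1)+H(y_2)-8y_1y_2$ on $[0,1]^2$. Then $u=\operatorname{sig}(-8v)$ and $v=\operatorname{sig}(-8u)$. We claim that

$$0.25<v<0.465,\qquad u<0.12,\qquad uv>0.01. \tag{5}$$

From $v<1/2$ we get $u>\operatorname{sig}(-4)$ and then $v<0.465$. From $u\le v$ we get $v\ge0.18$. The maximum value equals

$$\ln(1+e^{-8v})-\ln(1-v)+8v\operatorname{sig}(-8v).$$

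On $[0.18,0.25]$ the first two terms form a convex function, which is below $0.415$ at both endpoints. The third term is always below $0.279$. But the choice $y_2=1/2$ attains $\ln2+\ln(1+e^{-4})>0.71$. So $v>0.25$ and $u<\operatorname{sig}(-2)<0.12$. Finally, $v\operatorname{sig}(-8v)$ decreases for $v\ge0.25$ and exceeds $0.01$ at $0.465$. This proves (5).

Let $p=2n$, let $V_1$ be the first $n$ variables, and let $V_2$ be the rest. Use the pairwise independent design with mean $\hat u=u-\lambda/v>0$ on $V_1$ and mean $v$ on $V_2$. It is edgeless, since $|\hat\mu_{ij}-\bar\mu_i\bar\mu_j|\le\lambda(2v+\lambda)+o(1)$. Note also that $0\le u^2-\hat u^2\le2u\lambda/v\le0.96\lambda$.

**Locating the run.** Let $\theta^\circ$ equal $-8/n$ on pairs between the blocks and zero elsewhere. Its norm is $8$, and Lemma 2(b) gives $g(\theta^\circ)\le n(H(u)+H(v))+O(\ln p)$.

Use the value of $\kappa$ for $\sigma=1/4$. For a small constant $\epsilon$, let $T=\max\{T(8,\epsilon),\,2+2500/\kappa\}$, and consider the window $T\le t_k\le2T$. Let $\bar\theta^{(k)}$ be the run with no errors. By symmetry, its couplings between the blocks share a value $-b/n$. Let $\iota$ be the $l_1$ norm of its couplings inside the blocks.

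Apply Lemma 2(a) to the product distribution with means $u+z$ and $v$, where $|z|$ is small. Inside the blocks, $|\mu^Q_{ij}-\hat\mu_{ij}|\le0.97\lambda$. Between them, $\mu^Q_{ij}-\hat\mu_{ij}=\lambda+zv+O(1/p)$. By Lemma 1(a), the fields and rounding errors contribute $O(\sqrt p)$. Comparing with Lemma 1(b) gives

$$H(u+z)-H(u)-zvb+0.03\lambda\iota/n\le3\epsilon .$$

Take $z=0$ and $z=\pm\sqrt\epsilon$, and use $H'(u)=8v$. This yields $\iota/n=O(\epsilon)$ and $|b-8|=O(\sqrt\epsilon)$. Fix $\epsilon$ so that $\|\bar\theta^{(k)}-\theta^\circ\|_1\le0.005n$ throughout the window.

The exact proximal gradient map is nonexpansive. A $\sigma_0$-controlled run with $\sigma_0\le1/4$ therefore satisfies

$$\|\theta^{(k)}-\bar\theta^{(k)}\|_2\le\sum_{j<k}\alpha\|\delta^{(j)}\|_2\le\sigma_0\sqrt{2T/\kappa}+2T/\sqrt p .$$

For a small constant $\sigma_0$, every iterate in the window then has

$$\|\theta^{(k)}-\theta^\circ\|_1\le0.01n. \tag{6}$$

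**The trap.** Consider a sweep at a parameter satisfying (6), from a state with $y_2\le0.09$. Replacing the parameter by $\theta^\circ$ changes the update probabilities by at most $0.005n$ in total. Under $\theta^\circ$, each site of $V_1$ is set to $1$ with probability at least $\operatorname{sig}(-0.72)>0.327$. If then $y_1\ge0.3$, each site of $V_2$ is set to $1$ with probability at most $\operatorname{sig}(-2.4)<0.084$. By Azuma's inequality, the sweep ends with $y_1\ge0.3$ and $y_2\le0.09$, except with probability $e^{-2cp}$ for some $c>0$. With probability at least $1-e^{-cp}$, no exception occurs among the first $e^{cp}$ sweeps.

Suppose that this event holds and that a $\sigma_0$-controlled run completes the window within that budget. Chains start at $0$, so every sample in the window has $y_1\ge0.3$. The average of $G^{(k)}_{ij}$ over pairs in $V_1$ is then at least $0.09-0.12^2-\lambda-o(1)>0.06$. Thus $\|G^{(k)}\|_2^2\ge p^2/2500$. Summing over the window gives $\sum\alpha\Gamma_k^2\ge(T-1)p/2500>p/\kappa$, which contradicts Lemma 1(a). ∎

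### A.4 Proof of Lemma 3

Replacing $\xi$ by $-\xi$ if necessary, assume that $a$ lies above the midpoint. Then

$$\varphi''(t)=\frac1{(1-a-t)(a+t-\ell)}$$

is at least $1$, is strictly convex, and has positive derivative for $t\ge0$.

**Part (a).** Since $e_2(\xi)\ge-\|\xi\|_2^2/2$, we have $F_1\ge0$. At $\beta=\varphi''(0)$,

$$F_\beta(-2t,t,t)=-\varphi'''(0)t^3+O(t^4),$$

which is negative for small $t>0$. As $F_\beta$ is affine in $\beta$, it follows that $1\le\beta_*<\varphi''(0)$.

The Hessian of $F_\beta$ at $0$ is $(\varphi''(0)-\beta)\mathbf I+\beta\mathbf 1\mathbf 1^\top$. So there is $\epsilon_0>0$ such that

$$F_\beta(\xi)>0\quad\text{for }0<\|\xi\|_\infty\le\epsilon_0\text{ and }\beta_*\le\beta\le\beta_*+\epsilon_0. \tag{7}$$

The set $Z$ of nonzero zeros of $F_{\beta_*}$ is therefore compact. It is nonempty, because it contains a limit of points where $F_\beta<0$ as $\beta\downarrow\beta_*$. On $Z$ we have $\sum_i\varphi(\xi_i)>0$, and hence $e_2<0$.

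Finally, $1/\beta_*$ is the maximum of $-e_2(\xi)/\sum_i\varphi(\xi_i)$ over $\|\xi\|_\infty\ge\epsilon_0$. This function is Hölder continuous there, so grid search computes $\beta_*$ in the stated time.

**The zeros.** Each $\xi\in Z$ minimizes $F_{\beta_*}$. It is an interior point, since $\varphi'$ is infinite at the endpoints. With $\chi(t)=\varphi'(t)-\beta_*t$, stationarity says

$$\chi(\xi_i)=-\beta_*(\xi_1+\xi_2+\xi_3),\qquad i=1,2,3. \tag{8}$$

We have $\chi(0)=0$, and $\chi$ is strictly increasing for $t\ge0$. Since $e_2(\xi)<0$, the point $\xi$ has a positive and a negative coordinate. By (8), its positive coordinates are equal and none of its coordinates is zero. So $Z$ splits into compact sets $Z_1$ and $Z_2$, according to the number of positive coordinates.

We claim that no point of $Z_1$ shares a coordinate value with a point of $Z_2$. Otherwise, by (8), the two points have the same value of $\chi$, the same sum, and the same positive coordinate $u$. Up to order they are $(u,y,z)$ and $(u,u,x)$, where $x,y,z<0$ and $y+z=u+x$. Hence $y$ and $z$ both lie strictly between $x$ and $u$. As $\chi'$ is strictly convex, $\chi$ takes each value at most three times, so $y=z$. By Rolle's theorem $\chi'$ vanishes on both sides of $y$, so $\chi'(y)<0$. But the second derivative of $F_{\beta_*}$ at the minimizer $(u,y,y)$ in the direction $(0,1,-1)$ is $2\chi'(y)$. This contradiction proves the claim.

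**Part (b).** The coordinate values of $\{0\}$, $Z_1$ and $Z_2$ form disjoint compact sets. Choose $\epsilon_1\in(0,\epsilon_0]$ below half their mutual distances. At sup-norm distance at least $\epsilon_1$ from $\{0\}\cup Z$, we have $F_{\beta_*}\ge\gamma_1$ for some $\gamma_1>0$. Put $\gamma=\min\{\epsilon_0,\gamma_1/12\}$.

Suppose $\sum_IF_{\beta_*+\gamma/M}(\xi_I)<0$. Since $|e_2|\le12$, we get $\sum_IF_{\beta_*}(\xi_I)<\gamma_1$. So each $\xi_I$ is within $\epsilon_1$ of one of $\{0\}$, $Z_1$ and $Z_2$. Intersecting triples are near the same set, and by connectivity all triples are. If that set is $\{0\}$, then (7) contradicts the supposition. If it is $Z_1$, the positive vertices form an exact transversal. If it is $Z_2$, the negative vertices do. ∎

### A.5 Proof of Theorems 3 and 5

Encoding a combinatorial problem in coexisting phases goes back to hardness proofs for approximate counting [e.g., Sly, 2010]. Here the reduction chooses only the data, and the run must build the hard model itself. We treat both codings together.

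**The hypergraph.** For each vertex $u$ of the graph, take the triple $\{(u,c):c\in\mathbb Z_3\}$. For each edge $uv$ and each $c$, take the triple $\{(u,c),(v,c),(uv,c)\}$. The resulting hypergraph is connected, and two triples share at most one vertex. Let it have $M$ triples and $N\le3M$ vertices, with degrees $d_v$. Two distinct vertices are *linked* if they share a triple. Every vertex has another vertex to which it is not linked.

An exact transversal selects one color for each graph vertex, and this coloring is proper. Conversely, given a proper coloring $c_0$, label $(u,c)$ by $c-c_0(u)$ and give $(uv,c)$ the label missing from its triple. This is a *rainbow labeling*: each triple has three distinct labels.

**The dataset.** Choose the constants

| coding | $s$ | $a$ | $r$ |
|---|---|---|---|
| $\{0,1\}$ | $-1$ | $0.1$ | $a$ |
| $\{-1,1\}$ | $+1$ | $0.4$ | $\sqrt{2(a^2-\lambda)}-a$ |

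Put $\hat a=\sqrt{a^2-\lambda}$ and $\hat r=\sqrt{r^2+s\lambda}$. In both cases $r>0$ and $\hat r\hat a=ra+s\lambda$.

Let $\eta=M^{-3}$, $\omega=M^{-4}$ and $\Lambda=\omega^{-2}$. Vertex $v$ receives a block $V_v$ of $d_vn$ variables, where $n$ is chosen below. These blocks contain $p_1=3Mn$ variables. Add a reference block $V_0$ of size $\Lambda p_1$, so that $p=(1+\Lambda)p_1$.

For $u\ne v$, set $c_{uv}=-\omega$ if they are linked and $c_{uv}=\eta$ otherwise. Define a random $\zeta\in\mathbb R^N$ by choosing a uniform pair $u<v$ and a uniform sign, and setting

$$\zeta_u=\pm\sqrt{\tbinom N2|c_{uv}|},\qquad\zeta_v=\operatorname{sgn}(c_{uv})\,\zeta_u,$$

with all other coordinates zero. Then $\mathbb E\zeta=0$, $\mathbb E\zeta_u\zeta_v=c_{uv}$, $\mathbb E\zeta_v^2\in[\eta,N\eta]$ and $\|\zeta\|_\infty=O(M^{-1/2})$.

For each outcome of $\zeta$, include a pairwise independent design with mean $\hat r$ on $V_0$ and $\hat a+\zeta_v$ on $V_v$. Up to $O(1/p)$, the pair moments are

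| pair of variables | $\hat\mu_{ij}$ |
|---|---|
| both in $V_0$ | $r^2+s\lambda$ |
| exactly one in $V_0$ | $ra+s\lambda$ |
| in linked blocks | $a^2-\lambda-\omega$ |
| any other | between $a^2-\lambda+\eta$ and $a^2-\lambda+N\eta$ |

All covariances are $o(1)$ as $M\to\infty$, and all means lie in $(0,0.4]$. So $|\hat\mu_{ij}-\bar\mu_i\bar\mu_j|\le0.81\lambda+o(1)$, and the dataset is edgeless. Define

$$W(\theta)=-\frac1{p_1}\sum_{i<j\text{ in linked blocks}}\theta_{ij}.$$

Let $Q_0$ be the product distribution with mean $r$ on $V_0$ and $a$ elsewhere.

**Upper bound.** Take $\beta=\beta_*$ if the graph is 3-colorable, and $\beta=\beta_*+\gamma/M$ if it is not. By Lemma 3, $\sum_IF_\beta(\xi_I)\ge0$ for all $\xi$ in both cases. Put

$$J=-H'(r)/r,\qquad h=(2\beta a-H'(a))/r .$$

Both numbers have sign $s$. In the $\{-1,1\}$ coding this holds because $H'<0$ on $(0,1)$. In the $\{0,1\}$ coding $H'(a)=\ln9$, and the test point $\xi=(0.4,-0.1,-0.1)$ gives $\beta_*\le(\ln\frac53+2\ln\frac{10}9)/0.07<10.4<5\ln9$.

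Let $\theta'$ have coupling $J/|V_0|$ inside $V_0$, coupling $h/|V_0|$ between $V_0$ and its complement, and coupling $-\beta/(d_ud_vn)$ between linked blocks $V_u,V_v$. Its other coordinates are zero. Then $\|\theta'\|_2\le R$ for some $R=O(\sqrt M)$ valid in both cases, and $W(\theta')=\beta$. Up to $O(1)$, the bracket in Lemma 2(b) equals

$$\Lambda p_1\Big[H(y_0)+\frac J2y_0^2\Big]+n\sum_I\Big[\sum_{v\in I}\big(H(y_v)+hy_0y_v\big)-\beta e_2(y_I)\Big]. \tag{9}$$

We may assume $y_0\ge0$, using the symmetry $y\mapsto-y$ in the $\{-1,1\}$ coding. On $[0,1]$ the first bracket has a unique, nondegenerate maximum at $r$. Indeed, it is strongly concave when $s=-1$, and its derivative is $y_0(J-\operatorname{artanh}(y_0)/y_0)$ when $s=1$. Replacing $y_0$ by $r$ thus raises the first term by $\Omega(\Lambda p_1(y_0-r)^2)$ and lowers the second by at most $|h|p_1|y_0-r|$. The net loss is $O(p_1/\Lambda)$.

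At $y_0=r$ and $y_v=a+\xi_v$, the choice of $h$ cancels the terms linear in $\xi$. The bracket of triple $I$ is then its value at $\xi=0$ minus $F_\beta(\xi_I)$. So $\xi=0$ maximizes (9) at $y_0=r$, and

$$A(\theta')\le H(Q_0)+\theta'^\top\mu^{Q_0}+O(\omega^2p_1+N\ln p).$$

For pairs meeting $V_0$, the quantity $(\mu^{Q_0}_{ij}-\hat\mu_{ij})\theta'_{ij}+\lambda|\theta'_{ij}|$ vanishes up to rounding. For linked pairs it equals $\omega\theta'_{ij}$ up to rounding. Hence $g(\theta')\le H(Q_0)-\beta\omega p_1+O(\omega^2p_1+N\ln p)$.

Let $T=T(R,\omega^4)=\operatorname{poly}(M)$ and $K=\lceil T/(\alpha p)\rceil$. Choose $n=\operatorname{poly}(M)$ so large that $T+1\le\sqrt p$ and $N\ln p+\sqrt{pT}\le\omega^2p_1$. Then $K\le p^2$. By Lemma 1, the iterate $\theta=\theta^{(K)}$ of any $\sigma$-controlled run satisfies

$$g(\theta)\le H(Q_0)-\beta\omega p_1+O(\omega^2p_1),\qquad\sqrt p\,\|\theta\|_2=O(\omega^2p_1). \tag{10}$$

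**Lower bound.** Let $\xi$ be a random assignment with $\mathbb E\xi=0$, with $\mathbb E\xi_u\xi_v=-z$ for all linked pairs, and with $|\mathbb E\xi_u\xi_v|\le\eta$ for all $u,v$. Let $Q$ be the mixture of the product distributions with mean $r$ on $V_0$ and $a+\xi_v$ on $V_v$. Concavity of entropy gives

$$H(Q)\ge H(Q_0)-n\sum_I\sum_{v\in I}\mathbb E\varphi(\xi_v).$$

Up to rounding, $\mu^Q_{ij}-\hat\mu_{ij}$ equals $\lambda+\omega-z$ on linked pairs and lies in $[-\lambda,\lambda]$ on all other pairs. In Lemma 2(a), the fields and the rounding errors cost $O(\sqrt p\,\|\theta\|_2)$. Combining that lemma with (10) gives

$$(z-\omega)W(\theta)\le\frac1{3M}\sum_I\sum_{v\in I}\mathbb E\varphi(\xi_v)-\beta\omega+O(\omega^2). \tag{11}$$

**The two cases.** If the graph is not 3-colorable, take $\xi=0$ in (11). This gives

$$W(\theta)\ge\beta_*+\gamma/M-O(\omega).$$

If it is 3-colorable, fix a rainbow labeling and put $\pi=6\omega/|e_2(\xi^*)|$. With probability $\pi$, shift the labels by a uniform element of $\mathbb Z_3$ and give each vertex the coordinate of $\xi^*$ indexed by its label. Otherwise, give every vertex the value $-\pi(\xi^*_1+\xi^*_2+\xi^*_3)/(3(1-\pi))$.

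Then $\mathbb E\xi=0$, all second moments are $O(\omega)$ and so at most $\eta$ in absolute value, and $z=2\omega+O(\omega^2)$. Since $F_{\beta_*}(\xi^*)=0$, each triple has $\sum_{v\in I}\mathbb E\varphi(\xi_v)=6\beta_*\omega+O(\omega^2)$. Now (11) gives

$$W(\theta)\le\beta_*+O(\omega).$$

As $\omega=M^{-4}$, any $w$ within $\gamma/(4M)$ of $\beta_*+\gamma/(2M)$ separates the two cases for large $M$. Lemma 3(a) computes such a $w$ in polynomial time. An algorithm producing a controlled run would therefore put 3-colorability in BPP, which implies NP = RP. This proves Theorem 3 and the first claim of Theorem 5.

**Zero means.** In the $\{-1,1\}$ coding, add a hub variable and replace each sample $x$ by the two samples $(1,x)$ and $(-1,-x)$. All means become zero. The objective is strictly convex and invariant under negating all fields, so its minimizer has zero fields. On that subspace it equals the old objective plus $\ln2$, with the hub couplings in place of the old fields. The graph of the estimator is therefore a star.

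Repeat the argument with the hub isolated in $\theta'$, and independent and uniform under $Q_0$ and $Q$. The old pair moments are unchanged. Like the fields, the $p$ hub couplings cost $O(\sqrt p\,\|\theta\|_2)$ in Lemma 2(a). So (10) and (11) still hold. ∎

### A.6 Proof of Theorem 4

When variable $i$ is updated in a single sweep from $0$, all later variables are still zero. Let $w=(\theta_{1i},\dots,\theta_{ii})$ be *row $i$*, and let $Z=(X_1,\dots,X_{i-1},1)$. Given $Z$, the variable $X_i$ has mean $\operatorname{sig}(w^\top Z)$. The expected approximate gradient of row $i$ is therefore $\mathbb E[Z\operatorname{sig}(w^\top Z)]-\hat\mu_{\cdot i}$, and the law of $Z$ depends only on earlier rows.

**One row.** Let $\mathbb E^*$ refer to independent $X_j$ with means $\bar\mu_j$, and define

$$\Phi(w)=\mathbb E^*\ln(1+e^{w^\top Z})-w^\top\hat\mu_{\cdot i}.$$

This function is convex and $(p/4)$-smooth. Row $i$ of the estimator, $\hat w$, is a fixed point of its proximal gradient map.

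Let $\Delta=w-\hat w$. On $\Theta$ we have $|\Delta^\top Z|\le2p^2$. Since $\bar\mu_j\in[\lambda,1-\lambda]$,

$$\mathbb E^*(\Delta^\top Z)^2=\sum_{j<i}\bar\mu_j(1-\bar\mu_j)\Delta_j^2+\Big(\Delta_i+\sum_{j<i}\bar\mu_j\Delta_j\Big)^2=\Omega(\|\Delta\|_2^2/p).$$

Integrating $\operatorname{sig}'(b+t)\ge e^{-|t|}\operatorname{sig}'(b)$ shows that $t(\operatorname{sig}(b+t)-\operatorname{sig}(b))\ge\operatorname{sig}'(b)\,t^2/(1+|t|)$. Taking $b=\hat\theta_{ii}$ and $t=\Delta^\top Z$ gives

$$\Delta^\top(\nabla\Phi(w)-\nabla\Phi(\hat w))=\Omega(p^{-3}\|\Delta\|_2^2).$$

By cocoercivity and $\alpha\le4/p$, each exact step shrinks $\|\Delta\|_2$ by a factor $1-\Omega(\alpha p^{-3})$. Put $\nu_0=\epsilon p^{-13}$. Summing a geometric series gives $K_0=O(p^5\ln(p/\epsilon))$ with the following property.

> (∗) Suppose that, from some iteration on, the gradient used for the row is within $\nu\ge\nu_0$ of $\nabla\Phi$ in each coordinate. Then $\|w-\hat w\|_2\le p^4\nu$ from $K_0$ iterations later onward.

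**Induction over rows.** Let $K=p(2K_0+1)$. By Hoeffding's inequality, $q=O(\nu_0^{-2}\ln(p/\epsilon))$ chains make every Monte Carlo error in the first $K$ iterations at most $\nu_0$ per coordinate, with probability at least $1-\epsilon$. Assume this event.

Call a row *settled* once, for all remaining iterations, its couplings are zero and its field is within $p^4\nu_0$ of the estimator's. Suppose that the rows before $i$ are settled. The law of $Z$ is then within $p^5\nu_0/4$ of its law under $\mathbb E^*$ in total variation. So (∗) applies with $\nu=p^5\nu_0$, and after $K_0$ iterations $\|w-\hat w\|_2$ stays below $p^{-4}=o(\alpha)$.

By Definition 1, the approximate gradient of each coupling in the row now has magnitude at most $0.99\lambda+o(1)$. Soft-thresholding sets these couplings to zero in the next iteration and keeps them there. From then on, the field follows the one-dimensional recursion with $Z=1$, and its only error is the Monte Carlo error. Applying (∗) to this recursion with $\nu=\nu_0$ settles row $i$ after $K_0$ more iterations.

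All rows are thus settled by iteration $K$, and $p^4\nu_0\le\epsilon$. ∎
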